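# Eight switch-affine neurons suffice for Turing universality: a direct proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann and Margenstern (1999) showed that nine switch-affine neurons, with rational weights, saturated-linear activation and exact arithmetic, form a Turing universal network. Their proof simulates tag systems, which in turn simulate Turing machines. We give a shorter proof, in the same model, that does without tag systems. It shows that eight switch-affine neurons of order at most two simulate any deterministic one-tape, two-symbol Turing machine in linear time. The weights and the constant of the slow-down depend on the machine. The nine-neuron theorem follows by choosing a universal machine.

*Keywords:* Recurrent neural networks; Turing machine; Universal computation; Switch-affine neurons

## 1. Introduction

A finite network of analog neurons can be as powerful as a Turing machine, because one activation value can hold an unbounded amount of data. This leads to the question of how small a universal network can be, and how easily its universality can be verified.

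We work in the model of Siegelmann and Margenstern (1999). At each tick of a discrete clock, all neurons are updated simultaneously by

$$x_i := \sigma(P_i(x,I)),\qquad \sigma(u)=\min\{1,\max\{0,u\}\}. \tag{1}$$

Here $P_i$ is a polynomial with rational coefficients in the neuron values $x$ and the binary inputs $I$. All neurons start at 0, and arithmetic is exact. The neurons are *switch-affine* if no monomial repeats a variable and, throughout the computation, all variables of each monomial except at most one have values in $\{0,1\}$. The *order* of a neuron is the degree of its polynomial.

First-order networks were proved universal by Siegelmann and Sontag (1991). Successive bounds on their size were 886 (Siegelmann & Sontag, 1995), 96 (Koiran, Cosnard, & Garzon, 1994) and 25 (Indyk, 1995). With switch-affine neurons, Siegelmann and Margenstern (1999) reached nine, the smallest earlier bound that we know in this model. (Some later, smaller figures count other things. Šíma (2020) uses three analog neurons together with a network of binary ones. Bournez, Cohen, and Wurm (2026) iterate a network of width four whose depth depends on the machine. The six-neuron statement of Mali, Ororbia, Kifer, and Giles (2023) concerns a tensor model whose state is also indexed by the tape cells.)

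We prove the following form of the nine-neuron theorem.

**Theorem 1.** *Every deterministic one-tape Turing machine with two symbols and $k$ states is simulated by a network of eight switch-affine neurons of order at most two. The network reads the input one bit per tick, with a validation signal and an end signal, and then spends at most $(8k+6)^2$ ticks on each step of the machine. Its halting neuron takes the value 1 at some time if and only if the machine halts, and at the first such time the network holds the final tape.*

*In particular, there is a Turing universal network of eight switch-affine neurons, and hence one of nine.*

The whole network is displayed in Fig. 1. It plays the transition table of the machine in an endless loop, while a timer waits for the required instruction to come round. Meanwhile the two halves of the tape change places at every tick. A single operation, "push on one half and pop the other", therefore moves the head right at even times and left at odd times.

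The nine-neuron proof rests on the universality of tag systems (Cocke & Minsky, 1964). Its network maintains a queue and its length, detects delimiters, and switches between three control stages, each verified by its own case tables and induction. None of this is needed here. We verify one invariant, and the only outside result we use is the existence of a universal Turing machine.

Several ingredients are borrowed. Storing a tape as two points of a Cantor set goes back to Moore (1990) and to Siegelmann and Sontag (1991, 1995). The input convention, and the loading of a whole program from one rational weight, are taken from Siegelmann and Margenstern (1999). A program that repeats regardless of the data is the idea of Cook's (2004) cyclic tag systems. Finding a rule by counting off a unary index is standard in small universal machines (Minsky, 1967), and Šíma (2020) also exchanges stacks between analog neurons. What we add is the use of one timer to carry the state, the scanned symbol and the direction of the move.

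Section 2 fixes the conventions on Turing machines. Section 3 builds the network and proves the theorem.

## 2. Turing machines

A machine has a two-way infinite tape over $\{0,1\}$, with blank symbol 0, and states $0,\ldots,k-1$. State 0 is initial, and one state $h$ is the halting state. A *configuration* $(q,b,\lambda,\rho)$ lists the state, the scanned bit, and the left and right halves of the tape. Each half is an infinite sequence read outwards from the head. On input $\omega=\omega_1\cdots\omega_\ell$, the head starts on the blank cell just after $\omega$, so the initial configuration is

$$(0,\ 0,\ \omega_\ell\cdots\omega_1 0^\infty,\ 0^\infty).$$

We number the instructions by $n=2q+b$. Instruction $n$ writes a bit $a_n$, moves the head left or right, and enters state $q_n$. The machine *halts* when it first reaches $h$. To avoid a special case, we give $h$ instructions too: rewrite the scanned bit, move right, and stay in $h$.

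We use the classical fact that some machine $U$ of this kind is universal (Turing, 1936; for the reduction to two symbols, Shannon, 1956). That is, any Turing machine and its input can be computably encoded as a binary word on which $U$ halts exactly when that machine halts, and the output is then computable from the final tape of $U$.

As an example, take $k=2$, $h=1$ and the instructions

$$\begin{array}{ll}
n=0: & \text{write 1, move left, enter state } 0,\\
n=1: & \text{write 0, move right, enter state } h.
\end{array} \tag{2}$$

This machine subtracts one from the positive binary number that ends under its head. On input 11 its tape passes through $11\underline{0}$, $1\underline{1}1$ and $10\underline{1}$.

## 3. Turing machine simulation with eight neurons

The network has four analog neurons. $K$ holds the looping table, $C$ is the timer, and $X$ and $Y$ hold the halves of the tape. The other four neurons are Boolean. Neuron $p$ is the current bit of the table, $z$ triggers a step of the machine, $s$ reads the tape, and $H$ reports halting.

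We use three of the four input channels of Siegelmann and Margenstern (1999). During $\ell$ consecutive ticks, $I_v=1$ and $I_\omega$ carries $\omega_1,\ldots,\omega_\ell$. At the next tick, $I_e=1$. At all other times each channel is 0. We number the ticks so that $I_e=1$ at time $-1$.

### 3.1. Encodings

The *code* of an infinite binary sequence $\alpha=\alpha_0\alpha_1\cdots$ is

$$\langle\alpha\rangle=\sum_{i\ge0}\frac{2\alpha_i}{3^{i+1}}\in[0,1].$$

A bit $a$ is pushed, popped and read by the identities

$$\langle a\alpha\rangle=\frac{\langle\alpha\rangle+2a}{3},\qquad
\langle\alpha\rangle=3\langle a\alpha\rangle-2a,\qquad
a=\sigma(3\langle a\alpha\rangle-1). \tag{3}$$

The last holds because $3\langle a\alpha\rangle-1=2a-1+\langle\alpha\rangle$ is at most 0 for $a=0$ and at least 1 for $a=1$.

To encode the machine, put

$$m=2k+1,\qquad M=4m+2=8k+6,\qquad N=M^2+M.$$

For each instruction $n=2q+b$, choose the integer $r_n$ such that

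- **(a)** $n+r_n\equiv 2q_n \pmod m$;
- **(b)** $r_n$ is even if the instruction moves right, and odd if it moves left;
- **(c)** $2\le r_n\le 2m+1$ if $q\ne h$, and $2m+2\le r_n\le 4m+1$ if $q=h$.

Since $m$ is odd, (a) and (b) specify one residue class modulo $2m$. Each range in (c) consists of $2m$ consecutive integers, so $r_n$ exists. In all cases $2\le r_n\le M-1$.

Instruction $n$ is represented by the block of $M$ bits

$$B_n=0^{\,r_n-1}\;1\;a_n\;0^{\,M-r_n-1}.$$

Add a padding block $B_{m-1}=0^M$, and set

$$\tau=\tau_0\tau_1\cdots=(B_0B_1\cdots B_{m-1})^\infty,\qquad T=\langle\tau\rangle.$$

The number $T$ is rational because $\tau$ is periodic. Note that $\tau_0=0$, and that a copy of $B_n$ begins at every position congruent to $nM$ modulo $mM$.

$$\boxed{\begin{aligned}
K&:=\sigma\big[\,3K-2p+T I_e\,\big]\\
p&:=\sigma\big[\,3(3K-2p)-1\,\big]\\[4pt]
C&:=\sigma\big[\,C+\tfrac1N\big(Mz(c+s)-1+(M+1)I_e\big)\big]\\
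z&:=\sigma\big[\,pc-Mz\,\big]\\
H&:=\sigma\big[\,pc-Mz-2m\,\big]\\[4pt]
X&:=\sigma\big[\,Y+2z(Y-s)-I_v\,\big]\\
Y&:=\sigma\big[\,X+\tfrac23 z(p-X)+\tfrac13(I_vY+2I_\omega)\big]\\
s&:=\sigma\big[\,3X-1\,\big]
\end{aligned}}$$

*Fig. 1. The network. The letter $c$ is not a neuron; it abbreviates $M-NC$.*

We follow the timer through its reading $c=M-NC$. The range $0\le C\le1$ corresponds to $-M^2\le c\le M$.

### 3.2. The read-in stage

Until the input arrives, all neurons stay at 0. While $I_v=1$, the term $-I_v$ keeps $X$ at 0, and the update $Y:=(Y+2I_\omega)/3$ pushes the input bits on $Y$. The other six neurons stay at 0. The end signal then gives, at time 0,

$$K=T,\qquad c=p=z=s=H=0,\qquad X=\langle\omega_\ell\cdots\omega_10^\infty\rangle,\qquad Y=\langle0^\infty\rangle. \tag{4}$$

### 3.3. Computational cycles

From time 0 on, the inputs vanish, and $K$ and $p$ evolve independently of the other neurons. By (3), (4) and induction,

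$$K(t)=\langle\tau_t\tau_{t+1}\cdots\rangle,\qquad p(t)=\tau_t\qquad(t\ge0). \tag{5}$$

Since $pc\le M$, the updates of $c$, $z$, $X$ and $Y$ reduce to

$$\text{if } z=0:\quad c:=c+1,\quad z:=\sigma(pc),\quad (X,Y):=(Y,X); \tag{6}$$

$$\text{if } z=1:\quad c:=c+1-M(c+s),\quad z:=0,\quad (X,Y):=\Big(3Y-2s,\ \frac{X+2p}{3}\Big). \tag{7}$$

These formulas are valid as long as they give $c\in[-M^2,M]$ and $X,Y\in[0,1]$, so that $\sigma$ cuts nothing off. All values computed below lie in these ranges.

Say that the network *represents* the configuration $(q,b,\lambda,\rho)$ at time $t\ge0$ if

$$t\equiv(2q+b)M \pmod{mM},\qquad c=z=0,\qquad X=\langle\lambda\rangle,\qquad Y=\langle\rho\rangle. \tag{8}$$

Such a time $t$ is even, because $M$ is even. By (4), the initial configuration is represented at time 0.

Assume (8). Write $n=2q+b$, $r=r_n$ and $a=a_n$, and let $(q_n,b',\lambda',\rho')$ be the next configuration of the machine. We show that the network represents it at time

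$$t'=t+M(r+b').$$

Let $\alpha$ be the half of the tape that the head moves away from, and $b'\beta$ the half that it moves into. The step of the machine replaces these by $a\alpha$ and $\beta$, respectively.

#### 3.3.1. Reading the instruction

By (5) and (8), neuron $p$ spells out $B_n$ from time $t$ on. Its first 1 comes at time $t+r-1$. Up to and including that time, (6) keeps $z=0$, and $c$ rises to $r-1\ge1$. Hence at time $t+r$ we have

$$z=1,\qquad c=r,\qquad p=a.$$

By then $X$ and $Y$ have been exchanged $r$ times, so (b) gives

$$X=\langle\alpha\rangle,\qquad Y=\langle b'\beta\rangle.$$

One tick earlier $X$ held $\langle b'\beta\rangle$. By (3), we therefore also have $s=b'$ at time $t+r$.

#### 3.3.2. Moving the head

Now (7) applies. By (3), at time $t+r+1$ we have

$$z=0,\qquad c=r+1-M(r+b')=(t+r+1)-t',\qquad X=\langle\beta\rangle,\qquad Y=\langle a\alpha\rangle.$$

Here $-M^2\le c\le0$, because $r+1\le M$ and $2\le r+b'\le M$.

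After a left move, this time is even and $(X,Y)=(\langle\lambda'\rangle,\langle\rho'\rangle)$. After a right move, it is odd and $(X,Y)=(\langle\rho'\rangle,\langle\lambda'\rangle)$.

#### 3.3.3. Waiting for the next instruction

While $c\le0$ we have $\sigma(pc)=0$, whatever the value of $p$. So (6) applies at every tick until $c$ reaches 0, which happens at time $t'$, still with $z=0$. The halves of the tape are exchanged at each of these ticks and $t'$ is even. For either move, then, $(X,Y)=(\langle\lambda'\rangle,\langle\rho'\rangle)$ at time $t'$. Finally, (a) gives

$$t'\equiv(n+r+b')M\equiv(2q_n+b')M\pmod{mM}.$$

This is (8) for the next configuration. By induction the network follows the entire computation, spending $t'-t\le M^2=(8k+6)^2$ ticks on each step.

#### 3.3.4. Halting

Fig. 1 shows that $H\le z$ at all times. Within a cycle, $H$ can therefore be nonzero only at time $t+r$, when it equals $\sigma(r-1-2m)$. By (c), this value is 1 if $q=h$ and 0 otherwise. Thus $H$ takes the value 1 if and only if the machine halts. The instructions of $h$ rewrite the scanned bit and move right. So when $H$ first equals 1, the final tape is given by $X=\langle\lambda\rangle$, $p=b$ and $Y=\langle\rho\rangle$.

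It remains to check that the neurons are switch-affine. We have seen that $p$, $z$ and $H$ are always Boolean. So is $s$, by (3), because $X$ always holds a code. After expanding $c$, the only nonlinear monomials in Fig. 1 are

$$zC,\quad zs,\quad pC,\quad zY,\quad zp,\quad zX,\quad I_vY.$$

Each is a product of two distinct variables, at least one of which is Boolean. Hence all eight neurons are switch-affine and of order at most two.

Applied to $U$, the construction gives one fixed Turing universal network of eight neurons. Adding a neuron whose polynomial is 0 gives one with exactly nine. *Q.E.D.*

To illustrate the construction, we return to machine (2). Here $m=5$, $M=22$ and $(r_0,r_1,r_2,r_3)=(5,6,20,14)$, so $\tau$ repeats every 110 ticks. Fig. 2 traces the run on input 11. Cycles begin at times 0, 132 and 286. Modulo 110 these are $0$, $M$ and $3M$, so they select instructions 0, 1 and 3. At time 300 the network reports halting with the tape $10\underline{1}$.

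| $t$ | $p$ | $c$ | $z$ | $X$ | $Y$ | $s$ | $H$ |
|---:|:-:|---:|:-:|:-:|:-:|:-:|:-:|
| 0 | 0 | 0 | 0 | 11 | 0 | 0 | 0 |
| 4 | 1 | 4 | 0 | 11 | 0 | 0 | 0 |
| 5 | 1 | 5 | 1 | 0 | 11 | 1 | 0 |
| 6 | 0 | −126 | 0 | 1 | 1 | 0 | 0 |
| 132 | 0 | 0 | 0 | 1 | 1 | 1 | 0 |
| 137 | 1 | 5 | 0 | 1 | 1 | 1 | 0 |
| 138 | 0 | 6 | 1 | 1 | 1 | 1 | 0 |
| 139 | 0 | −147 | 0 | 0 | 01 | 1 | 0 |
| 286 | 0 | 0 | 0 | 01 | 0 | 0 | 0 |
| 299 | 1 | 13 | 0 | 0 | 01 | 0 | 0 |
| 300 | 1 | 14 | 1 | 01 | 0 | 0 | 1 |

*Fig. 2. The simulation of machine (2). A word $w$ under $X$ or $Y$ stands for $\langle w0^\infty\rangle$.*
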